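# The Price of Convergence in Green Security Games with Community Engagement

Claude

*Autonomous unpublished manuscript*

## Abstract

In green security games with community engagement, the defender adjusts her patrols to tips from informants. A level-∞ attacker is a fixed point of the attackers' level-κ reasoning, but that reasoning need not converge. We ask how much tips can be worth when it does. We (i) show that, with $n$ targets and precision $\lambda$, the locations in the tips cost the attackers at most $(n-1)/\lambda$ in total at any stable fixed point, for any number of attackers and informants. We then fix a nondegenerate game whose optimal routine patrol has $d\ge1$ degrees of freedom, and let $m$ attackers, all of whom attack, generate $\Theta(m^\theta)$ tips in expectation, where $0<\theta\le1$. Without a stability requirement, the informants are worth $\Theta(m^{\theta/2})$. We (ii) prove that, in zero-sum games, their worth under stability tends to exactly
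$$\frac1\lambda\min\Big\{n-1,\Big\lfloor\frac{2d}{2-\theta}\Big\rfloor\Big\},$$
and that this limit is attained with convergence from every initial belief; (iii) determine, for $n\ge3$, which general-sum games obey the same law up to a scale factor, and show that all the others retain the order $m^{\theta/2}$.

## 1 Introduction

Conservation agencies recruit local informants to learn where poachers will strike. Huang et al. [7] model this practice by a security game in which the patrol depends on the tips received. This creates a feedback loop. The attackers' choices determine the tips, the tips determine how often each target is covered, and the attackers respond to those frequencies. A level-κ attacker goes around the loop κ times, and a level-∞ attacker is a fixed point of it.

Huang et al. optimize the defender's utility over all fixed points. They also give an example in which level-κ attackers oscillate, and a sufficient condition for convergence with one attacker. A fixed point that repels nearby beliefs is a doubtful prediction of behavior. What does the defender give up by insisting on a fixed point that the attackers will settle on?

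Two features make this question difficult. First, a strategy is an arbitrary function of exponentially many tip profiles. Second, convergence is a global property of a nonlinear map. As we will see, even vanishingly small coverage on otherwise unpatrolled targets changes the answer.

Our first contribution is an identity. The attackers' total loss from having their locations reported equals $-1/\lambda$ times the trace of the Jacobian of their update. Stability therefore caps this loss at $(n-1)/\lambda$, regardless of the payoffs, the resources and the social network.

Our second contribution is the exact limiting value of informants under convergence. It holds for nondegenerate zero-sum games with a randomized optimal routine patrol and many attackers who always attack. The value is a staircase function of the growth exponent of the number of tips. It stays bounded while the unconstrained value diverges, so in these games every optimal fixed point is unstable once there are enough attackers.

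Our third contribution extends this result to general-sum games under the same assumptions. The staircase persists if the two players' stakes are proportional on the targets over which the routine patrol randomizes. Otherwise, for $n\ge3$, convergence costs only a constant factor.

## 2 Related Work and Background

The closest work is [7], from which we take the model. Shen et al. [12] study strategic informants, and Wu et al. [15] study community members who patrol. Bertschinger et al. [1] examine the value of information in quantal response equilibria. Brock and Hommes [2] show, in a market model, that high precision can destabilize logit adaptation. To our knowledge, no earlier work bounds the value of tips by the stability of the attackers' response.

We use the quantal response (QR) model [9] and the convex reformulation of Yang et al. [16]. The link between a covariance and a Jacobian is the standard score identity for exponential families. It also underlies the "degrees of freedom" of an estimator [4, 13].

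Our construction uses Bernoulli factories [8, 11], specifically the coin for real powers [10, 14] and the two-coin algorithm [6]. It also uses the Lyapunov argument for slowly varying linear systems [3]. We prove the versions that we need.

## 3 Model

There are $n\ge2$ targets and an integer number $r\ge1$ of resources. The feasible coverage vectors form the polytope
$$\mathcal P=\{\mathbf x\in[0,1]^n:\textstyle\sum_i x_i\le r\}.$$
An attack on target $i$ gives the defender and the attacker $(R_i^d,P_i^a)$ if $i$ is covered, and $(P_i^d,R_i^a)$ otherwise. Utilities add over attacks. Write
$$\alpha_i=R_i^d-P_i^d>0,\qquad \beta_i=R_i^a-P_i^a>0,\qquad \gamma_i=\alpha_i/\beta_i.$$
In a zero-sum game, every $\gamma_i$ equals 1.

The recruited informants are fixed. There are $m$ attackers, who act and are reported independently. Attacker $v$ attacks with probability $p_v$. If he attacks, his target is reported with probability $\tilde w_v$. Given a common belief $\mathbf z\in\mathbb R^n$ about coverage, targets are drawn from $\mathbf q=\mathrm{QR}(\mathbf z)$, where
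$$q_i\propto e^{\lambda(R_i^a-\beta_i z_i)},\qquad \lambda>0.$$
Moving $\mathbf z$ along $\boldsymbol\nu=(1/\beta_1,\dots,1/\beta_n)$ leaves $\mathbf q$ unchanged.

The tips are $\mathbf V=(V_1,\dots,V_n)$, where $V_i$ is the set of attackers reported at $i$. Let $t_i=|V_i|$ and $V_0=\bigcup_iV_i$. A *strategy* assigns a vector $\mathbf x(\mathbf V)\in\mathcal P$ to each $\mathbf V$. This includes the routine patrol $\mathbf x_0$, used when no tip arrives. We identify a randomized strategy with its conditional mean given $\mathbf V$.

### 3.1 Stability in the Level-κ Response Model

A strategy induces the marginal coverage map
$$G(\mathbf z)=\mathsf E_{\mathrm{QR}(\mathbf z)}[\mathbf x(\mathbf V)].$$
Level-κ attackers hold the belief $G^\kappa(\mathbf x_0)$. Level-∞ attackers hold a belief with $G(\mathbf z)=\mathbf z$.

**Definition 3.1.** A fixed point is *stable* if orbits of $G$ that start sufficiently close to it stay arbitrarily close. It is *convergent* if it is stable and every orbit tends to it.

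These notions exclude the knife-edge case in which beliefs start exactly at a repelling fixed point. We use the standard linearization test [5]: a fixed point of a smooth map is stable if the Jacobian there has spectral radius below 1, and only if it has spectral radius at most 1. A *global sink* is a fixed point with spectral radius below 1 that attracts every orbit.

## 4 The Value of Tips at a Stable Fixed Point

Fix a strategy and a fixed point $\mathbf z$. Define
$$\mathbf c=\mathbf x(\mathbf V),\qquad \boldsymbol\xi=\mathbf t-|V_0|\mathbf q,\qquad K=\mathsf E[\mathbf c\,\boldsymbol\xi^{\mathsf T}],\qquad J=DG(\mathbf z).$$
The *location-blind version* of the strategy plays $\bar{\mathbf c}=\mathsf E[\mathbf c\mid V_0]$. It uses who was reported but not where. Its marginal coverage is $\mathbf z$ under every belief.

Let $a_i$ be the number of attacks on $i$, and let $M(V_0)$ be the expected total number of attacks given $V_0$. Then $\mathsf E[a_i\mid\mathbf V]=\xi_i+q_iM(V_0)$ and $\mathsf E[\boldsymbol\xi\mid V_0]=0$, so
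$$\mathsf E[a_i(c_i-\bar c_i)]=K_{ii}.$$
Relative to the location-blind version, the defender therefore gains $\sum_i\alpha_iK_{ii}$, and the attackers together lose $\sum_i\beta_iK_{ii}$.

**Theorem 4.1.** *At every fixed point of every strategy,*
$$\sum_i\beta_iK_{ii}=-\frac{\operatorname{tr}J}{\lambda}.$$
*If the fixed point is stable, this quantity is at most $(n-1)/\lambda$.*

*Proof.* We have $\Pr\{\mathbf V\}=\Pr\{V_0\}\prod_iq_i^{t_i}$, and the first factor does not depend on $\mathbf z$. Hence $\partial\ln\Pr\{\mathbf V\}/\partial z_j=-\lambda\beta_j\xi_j$, and
$$J=-\lambda K\operatorname{diag}(\beta).\tag{1}$$
Taking traces gives the identity. Since $J\boldsymbol\nu=0$, at most $n-1$ eigenvalues of $J$ are nonzero. Under stability, each has modulus at most 1. ∎

**Corollary 4.2.** *At a stable fixed point of a zero-sum game, a strategy beats its location-blind version by at most $(n-1)/\lambda$. In any game, the bound $(n-1)\max_i\gamma_i/\lambda$ holds at stable fixed points where all $K_{ii}\ge0$.*

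**Example 4.3.** The non-convergence example of [7] has two targets with $\beta_1=\beta_2=1.4$. There is one attacker, reported with probability $1/2$, and a reported target is always covered. His loss is thus $1.4\,q_1q_2$. Huang et al. observe convergence at $\lambda=2.9$ and oscillation at $\lambda=3$. At both fixed points the loss is about $0.343$. The cap $1/\lambda$ is about $0.345$ in the first case and $0.333$ in the second, which explains the transition.

## 5 Defending against Many Level-∞ Attackers

From now on, the payoffs, $n$, $r$ and $\lambda$ are fixed, and $m\to\infty$. We assume that $p_v=1$ for all $v$ and that the expected number of tips satisfies
$$\omega:=\textstyle\sum_v\tilde w_v=\Theta(m^\theta)\quad\text{for a fixed }\theta\in(0,1].$$
The network is otherwise arbitrary.

Without informants, coverage $\mathbf x$ earns
$$u(\mathbf x)=\sum_i\mathrm{QR}_i(\mathbf x)(P_i^d+\alpha_ix_i)$$
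per attacker. This function has a unique maximizer $\mathbf x^*$ on $\mathcal P$ (Appendix A), with value $u^*$. By Section 4, the defender's gain over having no informants is
$$\mathrm{Gain}=m\big(u(\mathbf z)-u^*\big)+\sum_i\alpha_iK_{ii}.\tag{2}$$
Let $\mathrm{Val}^{\rm any}_m$, $\mathrm{Val}^{\rm st}_m$ and $\mathrm{Val}^{\rm conv}_m$ be the suprema of (2) over all strategies and their arbitrary, stable and convergent fixed points, respectively. The first corresponds to the level-∞ problem of [7]. The constant strategy $\mathbf x^*$ shows that all three are nonnegative.

Let $T^*=\{i:0<x_i^*<1\}$, and let $\mathcal F$ be the smallest face of $\mathcal P$ containing $\mathbf x^*$. Its direction space $L$ consists of the vectors supported on $T^*$, restricted to have sum zero if $\sum_ix_i^*=r$. We call $d=\dim L$ the number of *degrees of freedom* of $\mathbf x^*$. The gradient $\nabla u(\mathbf x^*)$ is orthogonal to $L$, whereas $\nabla u(\mathbf x^*)\cdot\boldsymbol\nu=\sum_iq_i\gamma_i>0$. Thus $\boldsymbol\nu\notin L$ and $d\le n-1$.

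**Definition 5.1.** The game is *nondegenerate* if $\mathcal F$ is exactly the set of maximizers of $\mathbf x\mapsto\nabla u(\mathbf x^*)\cdot\mathbf x$ on $\mathcal P$. It is *aligned* if $\gamma_i$ has a common value $\gamma$ on $T^*$.

Nondegeneracy is the usual strict complementarity condition. Zero-sum games are aligned with $\gamma=1$.

**Theorem 5.2.** *In the setting above, suppose the game is nondegenerate and $d\ge1$.*

*(a) $\mathrm{Val}^{\rm any}_m=\Theta(m^{\theta/2})$.*

*(b) If the game is aligned, then*
$$\lim_{m\to\infty}\mathrm{Val}^{\rm st}_m=\lim_{m\to\infty}\mathrm{Val}^{\rm conv}_m=\frac\gamma\lambda\min\Big\{n-1,\Big\lfloor\frac{2d}{2-\theta}\Big\rfloor\Big\}.$$

*(c) If the game is not aligned and $n\ge3$, then $\mathrm{Val}^{\rm st}_m$ and $\mathrm{Val}^{\rm conv}_m$ are both $\Theta(m^{\theta/2})$.*

We prove (b) in this section. Parts (a) and (c) are proved in Appendix D.

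**Remark 5.3.** Every $d\in\{1,\dots,n-1\}$ occurs in some nondegenerate zero-sum game (Appendix A). Taking $d=n-1$ shows that the constant in Theorem 4.1 is sharp. For a zero-sum game with $d=3$ and $n\ge7$, the staircase is:

| Range of $\theta$ | $(0,\frac12)$ | $[\frac12,\frac45)$ | $[\frac45,1)$ | $1$ |
|---|---|---|---|---|
| Limiting value | $3/\lambda$ | $4/\lambda$ | $5/\lambda$ | $6/\lambda$ |

One might expect $d/\lambda$ throughout, since leaving $\mathcal F$ incurs a cost against all $m$ attackers. However, the defender can afford to leave it by $O(1/m)$. Such tiny changes record earlier beliefs in the attackers' own behavior, and she can read them back from the tips. This memory stabilizes a stronger response.

### 5.1 An Upper Bound for Stable Fixed Points

Let $\Pi$ be the orthogonal projection onto $L^\perp$. Define the first-order loss $\Delta(\mathbf x)=\nabla u(\mathbf x^*)\cdot(\mathbf x^*-\mathbf x)$, which is nonnegative on $\mathcal P$. Below, $C$ denotes constants independent of $m$ and of the strategy.

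**Lemma 5.4.** *In a nondegenerate game, every $\mathbf x\in\mathcal P$ satisfies $|\Pi(\mathbf x-\mathbf x^*)|\le C\Delta(\mathbf x)$ and $\Delta(\mathbf x)\le C(u^*-u(\mathbf x))$.*

The proof is in Appendix A.

**Lemma 5.5.** *In a nondegenerate game, for large $m$, every fixed point $\mathbf z$ of every strategy satisfies*
$$\|K\|\le C\sqrt\omega,\qquad \|\Pi K\|\le C\big(\Delta(\mathbf z)\sqrt{\omega\ln m}+m^{-2}\big).$$

*Proof.* The vector $\boldsymbol\xi$ is a sum of $m$ independent centered vectors of norm at most $\sqrt2$, and $\mathsf E|\boldsymbol\xi|^2\le\omega$. This gives the first bound.

Since $\omega/\ln m\to\infty$, Bernstein's inequality gives $\Pr\{|\boldsymbol\xi|>C\sqrt{\omega\ln m}\}\le m^{-3}$. By Lemma 5.4,
$$\|\Pi K\|=\big\|\mathsf E[\Pi(\mathbf c-\mathbf x^*)\boldsymbol\xi^{\mathsf T}]\big\|\le C\,\mathsf E[\Delta(\mathbf c)|\boldsymbol\xi|].$$
Split the expectation according to the event above, and use $\mathsf E\Delta(\mathbf c)=\Delta(\mathbf z)$ and $|\boldsymbol\xi|\le\sqrt2\,m$. ∎

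For $i\notin T^*$, the unit vector $\mathbf e_i$ lies in $L^\perp$, so $|K_{ii}|\le\|\Pi K\|$. In an aligned game, (2) and Theorem 4.1 therefore give
$$\mathrm{Gain}=m\big(u(\mathbf z)-u^*\big)-\frac\gamma\lambda\operatorname{tr}J+O(\|\Pi K\|).\tag{3}$$

*Proof of the upper bound in Theorem 5.2(b).* Take any sequence of strategies and stable fixed points with nonnegative gain. By (3), Theorem 4.1 and the two lemmas,
$$0\le-\frac{m\Delta(\mathbf z)}C+\frac{\gamma(n-1)}\lambda+C\big(\Delta(\mathbf z)\sqrt{\omega\ln m}+m^{-2}\big).$$
Hence $\Delta(\mathbf z)=O(1/m)$.

Write $J$ in an orthonormal basis adapted to $L\oplus L^\perp$. By (1) and Lemma 5.5, all rows have norm $O(m^{\theta/2})$, and all but $d$ rows have norm $O(m^{\theta/2-1}\sqrt{\ln m})$. For $j>2d/(2-\theta)$, Hadamard's inequality bounds every principal minor of order $j$ by
$$O\big(m^{\theta j/2-(j-d)}(\ln m)^{j/2}\big)=o(1).$$

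The eigenvalues of $J$ lie in the closed unit disk. Along any subsequence on which they converge, the coefficient of $\mu^{n-j}$ in $\det(\mu I-J)$ tends to zero for every such $j$. So at most $\lfloor2d/(2-\theta)\rfloor$ of the limiting eigenvalues are nonzero. Also, one eigenvalue is always zero. Thus
$$\limsup(-\operatorname{tr}J)\le\min\{n-1,\lfloor2d/(2-\theta)\rfloor\}.$$
Since $\|\Pi K\|\to0$, the bound follows from (3). ∎

### 5.2 A Convergent Strategy That Attains the Bound

We need three tools. The first turns tips into coins that measure chosen linear functions of the attackers' belief. For real $y$, let $S(y)$ denote $\ell^{-1/2}$ times a sum of $\ell$ independent $\pm1$ coins of mean $\tanh y$.

**Lemma 5.6.** *Fix nonzero linear functionals $y_1,\dots,y_h$ on $\mathbb R^n$ that vanish at $\boldsymbol\nu$. There is $c_0>0$ such that the following holds with $\ell=\lfloor c_0\omega\rfloor$. Given $\mathbf z^\circ\in\mathcal P$ and $\varphi:\mathbb R^h\to\mathcal P$, let*
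$$G^\circ(\mathbf z)=\mathsf E\,\varphi(S_1,\dots,S_h),$$
*where the $S_j$ are independent and distributed as $S(y_j(\mathbf z-\mathbf z^\circ))$. Then some strategy with values in the convex hull of $\mathbf x^*$ and the range of $\varphi$ satisfies*
$$|G-G^\circ|+\|DG-DG^\circ\|\le e^{-\Omega(\omega)}\quad\text{on }[-1,2]^n,$$
*uniformly in $\mathbf z^\circ$ and $\varphi$.*

The proof is in Appendix B. We record two facts about these coins. First,
$$\sigma_\ell(y):=\mathsf E\sin S(y)=\operatorname{Im}\big(\cos\ell^{-1/2}+\mathrm i\tanh y\,\sin\ell^{-1/2}\big)^\ell.$$
Differentiating this formula gives
$$\sigma_\ell(0)=0,\qquad|\sigma_\ell'|\le\sqrt\ell,\qquad\sigma'_\ell(y)\sim\sqrt{\ell/e}\ \text{ when }y=o(\ell^{-1/2}).\tag{4}$$
Second, let $N$ be standard normal and $f$ bounded and continuous. As functions of $v$,
$$\mathsf Ef\big(S(v/\sqrt\ell)\big)\to\mathsf Ef(v+N)\quad\text{in }C^1\text{ on compact sets}.\tag{5}$$
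Indeed, the two derivatives are $\mathsf E[f(S)(S-\mathsf ES)]$ and $\mathsf E[f(v+N)N]$. The central limit theorem applies along every convergent sequence of values of $v$, and $\operatorname{Var}S\le1$ gives uniform integrability.

The second tool is a dynamical system that is almost as responsive as stability allows.

**Lemma 5.7.** *For every $h\ge1$ and $\varepsilon>0$, there are bounded continuous functions $f_1,\dots,f_h$ with $f_1\ge0$ and $\mathsf Ef_1(N)\le\varepsilon$ that have the following property. Put $F_j(y)=\mathsf Ef_j(y+N)-\mathsf Ef_j(N)$ and*
$$\Phi(\mathbf v)=\big(F_1(v_h),\ v_1+F_2(v_h),\ \dots,\ v_{h-1}+F_h(v_h)\big).$$
*Then the origin is a global sink of $\Phi$, and $\operatorname{tr}D\Phi(0)\le-h+\varepsilon$.*

The proof is in Appendix C. The third tool is a standard persistence property.

**Lemma 5.8.** *Let the origin be a global sink of a $C^1$ map $\Phi$ on $\mathbb R^h$. Suppose that $\Phi_m\to\Phi$ in $C^1$ on compact sets, and that every orbit of every $\Phi_m$ enters one fixed compact set. Then, for large $m$, $\Phi_m$ has a global sink at distance $O(|\Phi_m(0)|)$ from the origin.*

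*Proof.* Choose a norm and a closed ball about the origin on which $\|D\Phi\|<1$. By compactness, some iterate of $\Phi$ maps the fixed compact set into the interior of this ball. For large $m$, the same iterate of $\Phi_m$ does so too. Moreover, $\Phi_m$ maps the ball into itself with a Lipschitz constant bounded away from 1. Apply the contraction principle. ∎

*Proof of the lower bound in Theorem 5.2(b).* Let $h=\min\{n-1,\lfloor2d/(2-\theta)\rfloor\}$ and $h_0=h-d\ge0$. Fix $\varepsilon>0$.

**Directions.** Choose $\mathbf b_1,\dots,\mathbf b_{h_0}\in\mathcal P-\mathbf x^*$ and a basis $\mathbf b_{h_0+1},\dots,\mathbf b_h$ of $L$ so that $\mathbf b_1,\dots,\mathbf b_h,\boldsymbol\nu$ are linearly independent. This is possible because $\mathcal P$ is full-dimensional, $\boldsymbol\nu\notin L$ and $h<n$. Choose functionals with $y_j(\mathbf b_i)=\mathbf 1[i=j]$ and $y_j(\boldsymbol\nu)=0$, and take $\ell$ from Lemma 5.6.

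Since $\mathbf x^*$ is in the relative interior of $\mathcal F$, convexity gives a $\delta>0$ such that
$$\mathbf x^*+\sum_jw_j\mathbf b_j\in\mathcal P\quad\text{if }0\le w_j\le\tfrac1{2n}\text{ for }j\le h_0\text{ and }|w_j|\le2\delta\text{ for }j>h_0.\tag{6}$$

**Scales.** Put $\delta_j=\varepsilon/m$ for $j\le h_0$ and $\delta_j=\delta$ otherwise. Define $s_1,\dots,s_h$ by
$$s_h=\ell^{-1/2},\qquad s_j=\delta_j\sqrt{\ell/e}\;s_{j-1}\quad(2\le j\le h).$$
If $h_0\ge1$, then $ms_1=\Theta(m^{h_0}\ell^{-h/2})=\Theta(m^{h(1-\theta/2)-d})$. The exponent is nonpositive by the choice of $h$, so $s_1\le C_\varepsilon/m$ for some constant $C_\varepsilon\ge1$. It follows that $s_j=o(1/m)$ for $2\le j\le h_0$. If $h_0=0$, set $C_\varepsilon=1$. In both cases, $s_j=o(\ell^{-1/2})$ for $j<h$, and every $s_j$ is at least $m^{-O(1)}$.

**The strategy.** Take $f_1,\dots,f_h$ from Lemma 5.7 with parameter $\varepsilon/C_\varepsilon$, and let $\bar f_j=\mathsf Ef_j(S(0))$. Define
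$$\mathbf z^\circ=\mathbf x^*+\frac{2\varepsilon}m\sum_{j\le h_0}\mathbf b_j,$$
$$\varphi(S_1,\dots,S_h)=\mathbf z^\circ+\sum_{j=1}^hs_j\big(f_j(S_h)-\bar f_j\big)\mathbf b_j+\sum_{j=2}^h\delta_j\sin(S_{j-1})\,\mathbf b_j.$$
For large $m$, the coefficients $w_j$ of $\varphi-\mathbf x^*$ satisfy (6):

- If $h_0\ge1$, then $w_1\ge(2\varepsilon-C_\varepsilon\bar f_1)/m\ge0$.
- For $2\le j\le h_0$, we have $w_j\ge\varepsilon/m-o(1/m)\ge0$.
- For $j\le h_0$ we have $w_j=O(1/m)$, and for $j>h_0$ we have $|w_j|\le\delta+o(1)$.

So $\varphi$ takes values in $\mathcal P$, and Lemma 5.6 supplies a strategy.

**Convergence.** The map $G$ takes values in the intersection of $\mathcal P$ with the affine space $\mathbf x^*+\operatorname{span}(\mathbf b_j)$. On that affine space, use the coordinates $\mathbf z=\mathbf z^\circ+\sum_js_jv_j\mathbf b_j$, and write $\Phi_m$ for $G$ in these coordinates. Then
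$$\Phi_m(\mathbf v)_j=\mathsf Ef_j\big(S(v_h/\sqrt\ell)\big)-\bar f_j+\sqrt{e/\ell}\;\frac{\sigma_\ell(s_{j-1}v_{j-1})}{s_{j-1}}+\mathrm{err}_j,$$
where the $\sigma_\ell$ term is absent for $j=1$. The error and its derivative are at most $e^{-\Omega(\omega)}$ whenever $\mathbf z\in[-1,2]^n$.

By (4) and (5), $\Phi_m\to\Phi$ in $C^1$ on compact sets. Also $|\Phi_m(0)|\le e^{-\Omega(\omega)}$. For $\mathbf z\in\mathcal P$ and large $m$, with $v_0:=0$,
$$|\Phi_m(\mathbf v)_j|\le2\sup|f_j|+\sqrt e\,|v_{j-1}|+1.$$
By induction on $j$, every orbit lies in a compact set independent of $m$ after $h+1$ steps. Lemma 5.8 now gives a global sink of $\Phi_m$.

The range of $DG$ lies in $\operatorname{span}(\mathbf b_j)$, so $DG$ and $D\Phi_m$ have the same nonzero eigenvalues. Hence $G$ has a convergent fixed point $\mathbf z$ with
$$|\mathbf z-\mathbf z^\circ|\le e^{-\Omega(\omega)},\qquad\operatorname{tr}J\le-h+\varepsilon+o(1).$$

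**Utility.** Since $u$ is Lipschitz on $\mathcal P$, we have $m(u(\mathbf z)-u^*)\ge-C\varepsilon-o(1)$, with $C$ independent of $\varepsilon$. Since $\Delta(\mathbf z)=O(1/m)$, Lemma 5.5 gives $\|\Pi K\|\to0$. By (3),
$$\liminf_m\mathrm{Val}^{\rm conv}_m\ge\frac\gamma\lambda(h-\varepsilon)-C\varepsilon.$$
Let $\varepsilon\to0$. ∎

## 6 Discussion and Conclusion

A patrol that profits from reported locations must respond to the attackers' distribution, and the same response drives their level-κ reasoning. In the aligned games of Theorem 5.2, a stable fixed point therefore retains only a vanishing fraction of the unconstrained value of informants. Requiring convergence from every belief costs nothing further in the limit. In the non-aligned games of part (c), the defender escapes the cap. By Corollary 4.2, she can do so only by making coverage at some target negatively correlated with excess tips there.

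Theorem 4.1 extends to attackers with inertia. Suppose beliefs update to $(1-\eta)\mathbf z+\eta G(\mathbf z)$, where $0<\eta\le1$. Stability then forces every eigenvalue of $J$ to have real part at least $1-2/\eta$, and the cap becomes $(2/\eta-1)(n-1)/\lambda$.

Theorem 5.2 is asymptotic, and its strategies are not intended for deployment. We have not determined the exact value for finite $m$, for degenerate games, or under inertia.

# Appendix

## A The Optimal Routine Patrol and Proof of Lemma 5.4

**Uniqueness.** Following [16], substitute $y_i=e^{-\lambda\beta_ix_i}$. The image of $\mathcal P$ is convex. For any constant $\bar u$, the function
$$\big(\bar u-u(\mathbf x)\big)\sum_ie^{\lambda R_i^a}y_i=\sum_ie^{\lambda R_i^a}y_i\Big(\bar u-P_i^d+\frac{\gamma_i}\lambda\ln y_i\Big)$$
is strictly convex in $\mathbf y$. For $\bar u=u^*$, its minimizers are exactly the maximizers of $u$, so $\mathbf x^*$ is unique. Taking $\bar u=u(\mathbf x)$ at a point $\mathbf x$ that satisfies the first-order optimality condition shows that this condition is sufficient.

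**Examples for Remark 5.3.** Take a zero-sum game with $r=1$ and all $P_i^a=-1$. Give $d+1$ targets the reward $R_i^a=R$, and give the rest reward 1. Cover the first group uniformly. With $U_i=R_i^a-\beta_ix_i$ and $\bar U=\sum_iq_iU_i$,
$$\partial u/\partial x_i=\beta_iq_i\big(1+\lambda(U_i-\bar U)\big).$$
As $R\to\infty$, the first group has the largest $U_i$, and $\bar U\to\infty$. So for large $R$ the derivatives are equal and positive on the first group and negative elsewhere. This coverage is therefore optimal, and the game is nondegenerate with $d$ degrees of freedom.

**Proof of Lemma 5.4.** Write $\mathbf x=(1-s)\mathbf x'+s\mathbf x''$, where $\mathbf x'\in\mathcal F$ and $\mathbf x''$ is a convex combination of vertices outside $\mathcal F$. By nondegeneracy, $\Delta$ vanishes on $\mathcal F$ and is positive at those vertices. Hence $s\le C\Delta(\mathbf x)$ and $|\mathbf x-\mathbf x'|\le C\Delta(\mathbf x)$. Since $\Pi(\mathbf x'-\mathbf x^*)=0$, the first inequality follows.

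If $\mathbf x$ is close to $\mathbf x^*$, then so is $\mathbf x'$. We have $\nabla u(\mathbf x^*)\cdot(\mathbf x-\mathbf x')=-\Delta(\mathbf x)$. By the mean value theorem and continuity of $\nabla u$,
$$u(\mathbf x)\le u(\mathbf x')-\Delta(\mathbf x)/2\le u^*-\Delta(\mathbf x)/2$$
in a neighborhood of $\mathbf x^*$. Outside that neighborhood, $u^*-u$ is bounded away from zero, by uniqueness and compactness. ∎

## B Proof of Lemma 5.6

List the reported targets in a fixed order of the attackers. They are distributed as the first $|V_0|$ terms of an infinite i.i.d. sequence from $\mathbf q$ that is independent of $V_0$. We first work with the infinite sequence. For $\mathbf z\in[-1,2]^n$, every $q_i$ is bounded away from zero.

**Powers** [10, 14]. Let $s\in(0,1]$. Read tips until target $i$ appears. If $j$ other tips came first, declare heads with probability $\prod_{l=1}^j(1-s/l)$. By the binomial series, heads has probability
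$$\sum_{j\ge0}q_i(1-q_i)^j\prod_{l=1}^j\frac{l-s}l=q_i\cdot q_i^{-(1-s)}=q_i^s.$$
Conjunctions of such coins give any monomial in $\mathbf q$ with positive real exponents.

**Odds** [6]. For one of the functionals $y$, put $\zeta_i=-2y(\mathbf e_i)/(\lambda\beta_i)$ and $\mathbf q^\circ=\mathrm{QR}(\mathbf z^\circ)$. Since $y(\boldsymbol\nu)=0$, we have $\sum_i\zeta_i=0$. Therefore
$$e^{2y(\mathbf z-\mathbf z^\circ)}=\prod_i(q_i/q_i^\circ)^{\zeta_i}=M_+/M_-,$$
where
$$M_+=\prod_{\zeta_i>0}q_i^{\zeta_i}\prod_{\zeta_i<0}(q_i^\circ)^{-\zeta_i},\qquad M_-=\prod_{\zeta_i>0}(q_i^\circ)^{\zeta_i}\prod_{\zeta_i<0}q_i^{-\zeta_i}.$$
The defender knows $\mathbf q^\circ$, so she can toss coins of bias $M_+$ and $M_-$. In each round, she picks a uniform sign and tosses the corresponding coin. On heads she outputs the sign, and otherwise she repeats. The output has mean $\tanh y(\mathbf z-\mathbf z^\circ)$.

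**Number of tips.** Let $W_0$ be the number of tips read in one round. It has uniformly exponential tails, and a round stops with probability bounded away from zero. So the number $W_1$ of tips read for one output satisfies
$$\mathsf Ee^{sW_1}=\frac{\mathsf E[e^{sW_0};\text{stop}]}{1-\mathsf E[e^{sW_0};\text{repeat}]}\le2$$
for a sufficiently small constant $s>0$.

Let $W$ be the number of tips read for all $h\ell$ outputs. Then $\Pr\{W>\omega/2\}\le2^{h\ell}e^{-s\omega/2}$, which is $e^{-\Omega(\omega)}$ if $c_0$ is small. The Chernoff bound gives $\Pr\{|V_0|<\omega/2\}\le e^{-\omega/8}$.

**The strategy.** Play $\varphi(S_1,\dots,S_h)$ if $W\le|V_0|$, and play $\mathbf x^*$ otherwise. Then
$$G^\circ-G=\mathsf E\big[(\varphi-\mathbf x^*)\mathbf 1[W>|V_0|]\big].$$
Expand this as a sum over the finite sequences of tips that are read. Each term depends on $\mathbf z$ only through a product of $W$ factors $q_i$, whose logarithmic gradient is $O(W)$. The uniform tails justify termwise differentiation. Both the difference and its derivative are thus bounded by
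$$C\,\mathsf E\big[(1+W)\mathbf 1[W>|V_0|]\big].$$
Since $\mathsf EW^2=O(\omega^2)$, the Cauchy–Schwarz inequality bounds this by $e^{-\Omega(\omega)}$. ∎

## C Proof of Lemma 5.7

Fix $\rho\in(0,1)$ with $h\rho^{1/h}>h-\varepsilon$.

**Step 1: the function $f_1$.** For $\tau>0$, let
$$f_1(s)=\frac{\sqrt2\rho}\tau\,e^{\tau^2-(s+2\tau)^2/2}.$$
Then $\mathsf Ef_1(y+N)=(\rho/\tau)e^{-\tau y-y^2/4}$. In the variable $x=-\tau y$, the map $F_1$ becomes
$$\psi(x)=\rho\big(1-e^{x-x^2/(4\tau^2)}\big).$$
We have $\psi<1$ everywhere and $\psi>-2$ on $(-\infty,1]$. So every orbit enters the invariant interval $[-2,1]$ within two steps. As $\tau\to\infty$, uniformly on this interval,
$$(\psi\circ\psi)'(x)\to\rho^2e^{x+\rho(1-e^x)}\in(0,\rho e^{\rho-1}].$$
Fix $\tau\ge\rho/\varepsilon$ so large that $\psi\circ\psi$ is a contraction there. Then $\mathsf Ef_1(N)\le\varepsilon$ and $F_1'(0)=-\rho$, and the iterates of $F_1$ tend to 0 uniformly on $\mathbb R$. This proves the lemma for $h=1$.

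For $h\ge2$, let $\Phi_0(\mathbf v)=(F_1(v_h),v_1,\dots,v_{h-1})$. Its $h$-th iterate applies $F_1$ to every coordinate. So the iterates of $\Phi_0$ also tend to 0 uniformly.

**Step 2: changing the trace near the origin.** For $t\in[0,1]$, define $g_2(t),\dots,g_h(t)$ by
$$\prod_{l=0}^{h-1}\Big(\mu+\rho^{1/h}e^{\mathrm i\pi(1-t)(2l+1-h)/h}\Big)=\mu^h+g_h(t)\mu^{h-1}+\dots+g_2(t)\mu+\rho.$$
The roots are closed under conjugation, so the $g_j$ are real. They are also smooth, and all roots have modulus $\rho^{1/h}<1$. The polynomial is $\mu^h+\rho$ at $t=0$ and $(\mu+\rho^{1/h})^h$ at $t=1$. It is the characteristic polynomial of the invertible linear map
$$A_t\mathbf v=\big(-\rho v_h,\ v_1-g_2(t)v_h,\ \dots,\ v_{h-1}-g_h(t)v_h\big).$$
The quadratic form $Q_t(\mathbf v)=\sum_{j\ge0}|A_t^j\mathbf v|^2$ is the unique solution of the linear equation
$$Q_t(A_t\mathbf v)=Q_t(\mathbf v)-|\mathbf v|^2.$$
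It therefore depends smoothly on $t$, and $|\mathbf v|^2\le Q_t(\mathbf v)\le C|\mathbf v|^2$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,-1]$ and to 0 on $[0,\infty)$. For parameters $\eta,R>0$, put $t(s)=\chi(\eta\ln(s/R))$ for $s>0$, and $t(0)=1$. Provisionally define
$$F_j(y)=-g_j(t(|y|))\,y\qquad(2\le j\le h).$$
These functions are smooth, linear near 0, supported in $[-R,R]$ and bounded by $CR$. Call the resulting map $\tilde\Phi$. Its Jacobian at 0 is $A_1$, which has trace $-h\rho^{1/h}$.

In what follows, constants do not depend on $\eta$ or $R$. We have $|t(s)-t(s')|\le C\eta|\ln(s/s')|$ and $|v_h|\ln(|\mathbf v|/|v_h|)\le|\mathbf v|$. Together with $F_1(y)=-\rho y+O(y^2)$, these give
$$|\tilde\Phi(\mathbf v)-A_{t(|\mathbf v|)}\mathbf v|\le C(\eta+|\mathbf v|)|\mathbf v|.$$
Both $A_t$ and $A_t^{-1}$ are uniformly bounded. So when $\eta+|\mathbf v|$ is small, the ratio $|\tilde\Phi(\mathbf v)|/|\mathbf v|$ is bounded above and below, and
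$$\big|t(|\tilde\Phi(\mathbf v)|)-t(|\mathbf v|)\big|\le C\eta.$$
Hence $H(\mathbf v)=Q_{t(|\mathbf v|)}(\mathbf v)$ satisfies
$$H(\tilde\Phi(\mathbf v))\le H(\mathbf v)-|\mathbf v|^2+C(\eta+|\mathbf v|)|\mathbf v|^2.$$
Fix $\eta$ small. Since $H$ is comparable to $|\mathbf v|^2$, there is a ball about the origin, *with radius independent of $R$*, from which all orbits of $\tilde\Phi$ tend to 0.

By Step 1, some iterate of $\Phi_0$ maps $\mathbb R^h$ into the ball of half that radius. The map $\Phi_0$ is globally Lipschitz, and $\sup|\tilde\Phi-\Phi_0|\le CR$. So for small $R$, the same iterate of $\tilde\Phi$ maps $\mathbb R^h$ into the full ball. The origin is then a global sink of $\tilde\Phi$.

**Step 3: the functions $f_2,\dots,f_h$.** Write each provisional function as $F_j(y)=\int\hat F_j(w)e^{\mathrm iwy}\,dw$, where $\hat F_j$ decreases rapidly. Set
$$f_j(s)=\int_{-M}^M\hat F_j(w)\,e^{w^2/2}e^{\mathrm iws}\,dw.$$
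This function is real, bounded and continuous, and
$$\mathsf Ef_j(y+N)=\int_{-M}^M\hat F_j(w)e^{\mathrm iwy}\,dw.$$
As $M\to\infty$, the right side and its derivative converge uniformly to the provisional $F_j$ and $F_j'$. This remains true after subtracting the value at 0.

The resulting maps $\Phi$ thus fix the origin and converge to $\tilde\Phi$ in $C^1$. The functions that define them are uniformly bounded, so every orbit enters a fixed compact set within $h$ steps. By Lemma 5.8, the origin is a global sink of $\Phi$ for large $M$. The trace there tends to $-h\rho^{1/h}<-h+\varepsilon$. ∎

## D Proof of Theorem 5.2(a) and (c)

By (2) and Lemma 5.5, every gain is at most $C\sqrt\omega$. It remains to prove the lower bounds.

**(a)** Since $d\ge1$, the space $L$ contains a vector $\mathbf b$ of the form $\mathbf e_i$ or $\mathbf e_i-\mathbf e_j$. The numbers $\alpha_lb_l$ are then not all equal. With $\mathbf q=\mathrm{QR}(\mathbf x^*)$, let $Z=\sum_l\alpha_lb_l\xi_l$. This is a sum of bounded independent centered variables with total variance $\Theta(\omega)$. By the central limit theorem, $\mathsf E|Z|=\Omega(\sqrt\omega)$.

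For a small constant $\delta>0$, the strategy
$$\mathbf x(\mathbf V)=\mathbf x^*+\delta\big(\operatorname{sgn}Z-\mathsf E[\operatorname{sgn}Z\mid V_0]\big)\mathbf b$$
is feasible and has $\mathbf x^*$ as a fixed point. By (2), its gain is $\delta\,\mathsf E|Z|$.

**(c)** Choose $i,j\in T^*$ with $\gamma_i\ne\gamma_j$. Let $\mathbf b=\mathbf e_i-\mathbf e_j\in L$ and $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_n)$. The vectors $\mathbf b$ and $\Gamma\mathbf b$ are independent and supported on $\{i,j\}$. Since $n\ge3$, their span does not contain $\boldsymbol\nu$. So there is a linear functional $y$ with
$$y(\mathbf b)=y(\boldsymbol\nu)=0,\qquad y(\Gamma\mathbf b)=-1.$$
Apply Lemma 5.6 with $\mathbf z^\circ=\mathbf x^*$ and $\varphi(S)=\mathbf x^*+\delta\sin(S)\,\mathbf b$, for a small constant $\delta>0$. Then $G$ takes values in the segment $\mathbf x^*+[-\delta,\delta]\mathbf b$. On this segment,
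$$G^\circ=\mathbf x^*,\qquad DG^\circ=\delta\sigma_\ell'(0)\,\mathbf b\,y^{\mathsf T}.$$
Hence $G$ restricted to the segment has Lipschitz constant $e^{-\Omega(\omega)}$. The range of $DG$ lies in $\operatorname{span}(\mathbf b)$, so $G$ has a global sink within $e^{-\Omega(\omega)}$ of $\mathbf x^*$. By (1), (2) and (4), its gain is
$$-\frac{\operatorname{tr}(\Gamma J)}\lambda+o(1)=\frac{\delta\sigma'_\ell(0)}\lambda+o(1)=\Theta(\sqrt\omega).\qquad∎$$
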